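\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\floatname{algorithm}{Mechanism}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Tiered Fees Are Optimal among Live, Truthful Mechanisms\\ for Users Who Can Wait}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiered fee mechanisms were proposed to serve blockchain users of different urgency, but their incentives were justified only for myopic users. A user who can tolerate a delay can also hold her transaction back until fees drop. We study mechanisms that remain truthful for such users, whose values are private and decrease arbitrarily with delay. Call a mechanism \emph{live} if a suitable bid always secures a place in the next block.

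We prove that a live, truthful mechanism must fix a user's terms in the block in which she arrives. If it is deterministic, then it is a tiered mechanism, and it can lower its fee only after offering the lower fee in a slow tier. We then determine the best welfare guarantee. For positive values in $[1,H]$, in the limit of large blocks and long patience, the optimal competitive ratio of live, truthful mechanisms, randomized or not, is the solution $R$ of $R\,(1+\ln(1-1/R))=\ln H$, which is $1+\ln H+O(1/\ln H)$. It is approached by a deterministic tiered mechanism that also resists fake transactions. Deterministic mechanisms that use no identities gain only $O(\ln\ln H)$ by giving up liveness. When tuned to a ratio of $O((1+\ln H)/\eps)$, our mechanism also obtains, with high probability, a $1-4\eps$ fraction of the optimal welfare under any unknown, congested i.i.d.\ load without point masses, for a number of blocks exponential in the block size. We assume that block producers follow the protocol and that space in future blocks can be reserved.
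\end{abstract}

\section{Introduction}

The transactions that compete for a block differ in how long they can wait. An arbitrage trade may be worthless one block later, while a routine settlement can be put off for hours. A single fee for immediate service, as in Ethereum's EIP-1559~\cite{eip1559}, ignores this difference. Kiayias, Koutsoupias, Lazos and Panagiotakos~\cite{KKLP} therefore proposed \emph{tiered mechanisms}, which offer a menu of delays at decreasing prices. They present tiers as a compromise between asking users nothing about their urgency and asking them everything.

This leaves two questions open. The first concerns incentives. The analysis of~\cite{KKLP}, like the standard analysis of EIP-1559~\cite{Roughgarden}, takes users to be myopic: they do not consider later blocks. But the users for whom slow tiers are built are exactly those who can afford to wait for a better price. The second concerns the compromise. A mechanism could collect complete value functions, keep transactions pending, revise its plans as demand unfolds, run lotteries and settle payments at the end. How much is lost by posting a menu instead?

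The two questions turn out to answer each other. Suppose that a user must always be able to pay her way into the next block, as she can in Bitcoin and Ethereum. Then truthfulness for users who can wait removes the option of revising plans, and a menu of tiers achieves the best worst-case welfare among the mechanisms that remain.

\medskip
\noindent{\bf Our Contributions.}
Each block holds $B$ transactions. A user has a private arrival time and a private value function, which is nonincreasing in the delay and vanishes after $D$ blocks. She may misreport this function and submit late. A mechanism is \emph{truthful} if neither ever helps her, and \emph{live} if she can always obtain immediate execution with a suitable report.

We first show that tiers are forced. In a live, truthful mechanism, even a randomized one, a user's expected utility does not depend on anything submitted after her own block (Lemma~\ref{lem:commit}). A deterministic live mechanism is truthful if and only if it is tiered and the price of execution by a given block never falls as that block approaches (Theorem~\ref{thm:char}). Cheap, slow tiers during congestion were introduced in~\cite{KKLP} for the sake of inclusivity. They are also a requirement for any such mechanism whose fee can come down afterwards.

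Our main result is the optimal welfare guarantee. For $H>1$, let $R^*(H)$ be the unique solution $R>e/(e-1)$ of
\begin{equation}\label{eq:Rstar}
R\Bigl(1+\ln\bigl(1-\tfrac1R\bigr)\Bigr)=\ln H .
\end{equation}
Expanding the logarithm gives $1+\ln H<R^*(H)\le 1+\ln H+1/(1+\ln H)$. Suppose that all positive values lie in $[1,H]$.
\begin{itemize}
\item For every $R>R^*(H)$, all large $B$ and every $D$, our \emph{Forward Tiers} mechanism is $R$-competitive. It is deterministic, live and truthful, and submitting several transactions never helps a user (Theorems~\ref{thm:truthful} and~\ref{thm:upper}).
\item For every $R<R^*(H)$, all large $D$ and every $B$, no live mechanism that is truthful in expectation is $R$-competitive (Theorem~\ref{thm:lower}).
\end{itemize}
The lower bound changes little under two relaxations, again for large $D$. If an included transaction may be held in limbo before it takes effect, as in~\cite{KKLP}, the bound is $1+\ln H$ in the limit (Theorem~\ref{thm:limbo}). If liveness is dropped, a deterministic truthful mechanism still has ratio at least $\ln H-O(\ln\ln H)$, provided that it sees only the reports and their order (Theorem~\ref{thm:det}).

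Finally, we return to the steady demand studied in~\cite{KKLP}. With $R=O((1+\ln H)/\eps)$, Forward Tiers obtains a $1-4\eps$ fraction of the optimal welfare with high probability under every congested i.i.d.\ load without point masses. It does not need to know the load. The guarantee covers horizons from $D/\eps$ up to $e^{\Omega(\eps^2B)}$ blocks (Theorem~\ref{thm:steady}).

\subsection{Related Work}
The value functions and the notion of a tier come from~\cite{KKLP}. Transaction fee mechanism design~\cite{Roughgarden,ChungShi} has mostly treated one block at a time. Users who can wait appear in the queueing analysis of~\cite{HLM}, the price dynamics of~\cite{Nisan} and the scheduling algorithms of~\cite{GY}. Babaioff and Nisan~\cite{BN} prove that EIP-1559 is nearly optimal for patient bidders who bid their values, given some resource augmentation, and they leave the strategic analysis of such bidders as a challenge. Recent proposals for slower service below the base fee include~\cite{Guo,Standby}.

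Logarithmic guarantees from rising price curves are well known. Lavi and Nisan~\cite{LN04} characterize truthful auctions that \emph{must} answer each bid on arrival by supply curves. The ratio $1+\ln H$ is familiar from online booking~\cite{BQ}, and our Lemma~\ref{lem:stairs} is the standard calculation behind it. See~\cite{AAM} for a general randomized reduction. The price curve of our mechanism, its primal--dual analysis and the number $R^*(H)$ are due to Ma and Simchi-Levi~\cite{MSL}, who study online matching with immediate, irrevocable decisions. Our mechanisms are not required to decide immediately, so these lower bounds do not apply as they stand. We derive the commitment from incentives. We also have to build the hard instance from time windows, whereas that of~\cite{MSL} uses random sets of items. For equal values, the bound $e/(e-1)$ for time windows with immediate decisions is due to Ebenlendr and Sgall~\cite{ES}.

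Lavi and Nisan~\cite{LN15} show that deterministic truthful auctions of $M$ expiring items, with unbounded values, cannot beat the ratio $M$. Related restrictions on deterministic mechanisms with online supply appear in~\cite{DSS,FFLMR}; the latter shows that with private edges they are essentially \emph{prompt} in the sense of~\cite{CDF}. These are the closest precursors of Lemma~\ref{lem:commit}. For users with a single value and a deadline that cannot profitably be overstated, constant ratios are possible~\cite{HKMP}, by mechanisms that keep users pending. The step in Theorem~\ref{thm:det} that changes one bid at a time follows the impossibility proof for symmetric deterministic auctions in~\cite{GHKSW}. That VCG resists false names when bidders are substitutes is due to~\cite{YSM}.

\section{Preliminaries}

\subsection{Users Who Can Wait}
Blocks are numbered $1,2,\ldots$, and each executes at most $B$ transactions. A \emph{valuation} is a vector $v(1)\ge\dots\ge v(D)\ge0$. A user who arrives in block $t$ and is executed in block $s\ge t$ has \emph{delay} $d=s-t+1$. Her value is $v(d)$, or zero if $d>D$, and her utility is her value minus her payment.

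In each block the mechanism receives a finite list of reported valuations, in order of arrival. Reports carry no names, and they expire after $D$ blocks. An \emph{instance} is a finite sequence of such lists. The mechanism may be randomized, and is assumed measurable. What it executes in block $t$ depends only on its coins and the lists up to block $t$. Payments may depend on the whole instance. They are nonnegative, and the expected payment of a report is at most its expected reported value.

Fix the reports of all users but one. Her \emph{position} is a pair $(t,j)$, where $t$ is her block and $j$ is the number of other reports ahead of her in that block. Positions are ordered lexicographically.

\begin{definition}[Truthfulness]
A mechanism is \emph{truthful} if, for all reports of the others in all blocks, no user can increase her expected utility by reporting another valuation, moving to a later position, or both.
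\end{definition}

\begin{definition}[Liveness]
A mechanism is \emph{live} if for every position $(t,j)$, all reports of the others and every $\delta>0$, some report in that position is executed in block $t$ with probability at least $1-\delta$.
\end{definition}

Liveness places no limit on the price. First-price auctions are live, and so is EIP-1559 with tips. In~\cite{KKLP}, the corresponding feature is that the first tier always has delay $1$.

\subsection{Welfare}
The \emph{welfare} of a schedule is the total value of the executed users, and $\OPT$ is the largest welfare of any schedule. A mechanism is \emph{$R$-competitive on $[1,H]$} if its expected welfare is at least $\OPT/R$ on every instance whose values all lie in $\{0\}\cup[1,H]$. The range restricts only this guarantee. Truthfulness is required for all valuations.

\begin{remark}
In~\cite{KKLP}, a transaction occupies space in one block and takes effect in a later one. We say that a mechanism \emph{uses limbo} if it has this extra power: each block includes at most $B$ submitted transactions, and an included transaction may be executed then or at any later time. Forward Tiers does not use limbo. Section~\ref{sec:tiers} and Theorems~\ref{thm:limbo} and~\ref{thm:det} allow it.
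\end{remark}

\begin{remark}
We do not model the incentives of block producers. The mechanism sees every report, and recording a promise of space in a later block consumes no capacity. These assumptions strengthen the lower bounds, but an implementation of Forward Tiers would have to provide for them.
\end{remark}

\section{Truthfulness Forces Tiers}\label{sec:tiers}

Fix a position $(t,j)$ and the other reports in blocks $1,\ldots,t$. A \emph{continuation} $C$ specifies the lists after block $t$. Let $x^C_d(v)$ be the probability that report $v$ is executed with delay $d$, and let $U^C(v)$ be the expected utility of a truthful user with valuation $v$.

We say that the user \emph{has access} if, for every $\delta>0$, some report in her own or a later position of block $t$ is executed in block $t$ with probability at least $1-\delta$. This does not depend on $C$. In a live mechanism every user has access.

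A user with access has to be told whether to take immediate service before the future is known. The next lemma shows that her alternatives must then be fixed too.

\begin{lemma}[Commitment]\label{lem:commit}
In a truthful mechanism, if a user has access, then $U^C$ is the same function for all continuations $C$.
\end{lemma}
\begin{proof}
Truthfulness gives $U^C(v')\ge U^C(v)+\langle x^C(v),v'-v\rangle$. So $U^C$ is convex and Lipschitz on the cone of valuations, $x^C(v)$ is a subgradient, and
\begin{equation}\label{eq:envelope}
U^C(v')-U^C(v)=\int_0^1\bigl\langle x^C(v+\lambda(v'-v)),\,v'-v\bigr\rangle\,d\lambda .
\end{equation}
Fix $C,C'$ and put $G=U^C-U^{C'}$. The zero report pays nothing, so $G(0)=0$. Let $e_1=(1,0,\ldots,0)$. The probability $x_1(v)$ of immediate execution does not depend on the continuation. Hence~\eqref{eq:envelope} gives $G(v+ze_1)=G(v)$ for every $v$ and every $z\ge0$.

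Fix $v$ and $\delta>0$. Take a report that is executed immediately with probability at least $1-\delta$, and let $P$ be its expected payment under $C$. For $\lambda\in[0,1]$, truthfulness and the nonnegativity of payments give
\[
(1-\delta)z-P\le U^C(\lambda v+ze_1)\le z\,x_1(\lambda v+ze_1)+v(1).
\]
Thus, for large $z$, we have $x_1(\lambda v+ze_1)\ge1-2\delta$ for all $\lambda\in[0,1]$. Along the segment from $ze_1$ to $v+ze_1$, the vectors $x^C$ and $x^{C'}$ agree in the first coordinate, and the other coordinates of each sum to at most $2\delta$. By~\eqref{eq:envelope},
\[
|G(v)|=|G(v+ze_1)-G(ze_1)|\le2\delta\,v(1).
\]
Since $\delta$ was arbitrary, $G(v)=0$.
\end{proof}

\begin{corollary}\label{cor:generic}
In the setting of Lemma~\ref{lem:commit}, fix $L\le D$. For Lebesgue-almost every valuation $v$ that is positive exactly on the delays $1,\ldots,L$, the probabilities $x^C_1(v),\ldots,x^C_L(v)$ are the same for all $C$.
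\end{corollary}
\begin{proof}
Restricted to the open cone $v(1)>\dots>v(L)>0$, the common function $U^C$ is convex and hence differentiable almost everywhere. At such a point it has only one subgradient.
\end{proof}

For deterministic mechanisms we obtain a complete description.

\begin{definition}[Tiered mechanism]
A deterministic mechanism is \emph{tiered} if for each position $(t,j)$ there are finite prices $\pi_{t,j}(1)\ge\dots\ge\pi_{t,j}(D)\ge0$, depending only on the other reports in blocks up to $t$, such that every report receives one of its favorite options among the following: execution with a delay $d$ at price $\pi_{t,j}(d)$, or rejection at price zero.
\end{definition}

The tiers are delay $1$ and the delays at which the price strictly drops. As in~\cite{KKLP}, their delays increase and their prices decrease. The prices may depend on the competing reports in the same block.

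\begin{theorem}\label{thm:char}
A deterministic live mechanism is truthful if and only if it is tiered and, for all reports of the others, all positions $(t,j)\le(t',j')$ and all blocks $s$ with $t'\le s<t+D$,
\begin{equation}\label{eq:monotone}
\pi_{t,j}(s-t+1)\le\pi_{t',j'}(s-t'+1).
\end{equation}
\end{theorem}
\begin{proof}
Suppose that the mechanism is truthful. Fix a position and the other reports up to its block. Under the empty continuation, let $\pi(d)$ be the infimum of the payments of reports that are executed with delay at most $d$. This is nonincreasing in $d$, and finite by liveness. By truthfulness, the utility function under the empty continuation is
\[
U(v)=\max\Bigl\{0,\ \max_d\bigl(v(d)-\pi(d)\bigr)\Bigr\}.
\]
By Lemma~\ref{lem:commit}, it is the same under every continuation.

Suppose that, under some continuation, report $v$ is executed with delay $d$ at price $p$. A user with a large value $z$ up to delay $d$, and zero afterwards, could make this report. So $z-p\le z-\pi(d)$. On the other hand, $v(d)-p=U(v)\ge v(d)-\pi(d)$. Hence $p=\pi(d)$, and this option is a favorite of $v$. If $v$ is rejected, then it pays zero and $U(v)=0$. So the mechanism is tiered. A user in position $(t,j)$ with a large constant value until block $s$, and zero afterwards, must not gain by moving to $(t',j')$. This gives~\eqref{eq:monotone}.

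Conversely, in a tiered mechanism satisfying~\eqref{eq:monotone}, any deviation of positive value leads to a block that the user's own menu offers at no higher price.
\end{proof}

In particular, suppose that under some continuation a user could buy immediate execution in block $s$ at price $p$. Had she come in any of the $D-1$ preceding blocks, however congested, she would have been offered execution by block $s$ for at most $p$.

\section{A Truthful Mechanism}

\subsection{EIP-1559 is not Truthful}
After an empty block, EIP-1559 lowers its price from $p$ to $7p/8$. A lone user with $v(1)=2p$ and $v(2)=31p/16$ therefore gains by waiting one block. The same example applies to the Tiered Pricing mechanism of~\cite{KKLP} in its initial state, where it has one tier and the same update rule. Both violate~\eqref{eq:monotone}.

To satisfy~\eqref{eq:monotone}, a mechanism has to sell future space at low prices. It must also limit these sales, because it cannot take the space back when more valuable users arrive.

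\subsection{The Forward Tiers Mechanism}
The mechanism has parameters $H>1$ and $R>R^*(H)$. Advance places in each block are sold along a price list, which is a discrete form of the curve in~\cite{MSL}:
\begin{equation}\label{eq:curve}
c_1=0,\qquad c_{\ell+1}=c_\ell+\Delta(c_\ell),\qquad\text{where }\ \Delta(p)=\frac{(R-1)\max\{1,p\}+p}{B}.
\end{equation}
The list ends at the first index $m$ with $c_m>H$, and we set $c_{m+1}=\infty$. At most $m$ places of a block are sold in advance. We require $m<B$, so that at least $g=B-m\ge1$ places remain for immediate sale. The following bound is proved in the appendix.

\begin{lemma}\label{lem:size}
Let $\sigma=\ln\frac{R}{R-1}+\frac{\ln H}{R}$. If $R>R^*(H)$, then $\sigma<1$ and $m\le\sigma B+\frac12\ln H+4$. In particular, $m<B$ for all large $B$.
\end{lemma}

For example, with $H=1000$ and the block size $B=120$ of the experiments in~\cite{KKLP}, we can take $R=8.6$, while $R^*(1000)\approx7.98$.

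Every block runs one VCG auction among its new reports, for its own remaining places and for advance places in later blocks (Mechanism~\ref{alg:FT}). The state consists of the number $n_s$ of advance places sold in each block $s$, and a number $M$ that bounds the past prices of immediate service. All of these start at zero.

\begin{algorithm}[h]
\caption{Forward Tiers in block $t$, on the set $S$ of new reports.}
\label{alg:FT}
\begin{algorithmic}[1]
\State Offer $B-n_t$ \emph{spot places} in block $t$, each with reserve price $\min\{c_{n_t+1},M\}$.
\State For $t<s<t+D$ and $n_s<\ell\le m$, offer \emph{advance place} $\ell$ of block $s$ with reserve price $c_\ell$.
\State Match reports to places so as to maximize the sum of value minus reserve price, using no pair of value zero. Call the maximum $W(S)$.
\State Book each matched report $i$ into its place. Charge it its reported value for that place minus $W(S)-W(S\setminus\{i\})$. Reject the other reports.
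\State Increase each $n_s$, $s>t$, by the number of places sold in block $s$.
\State If $|S|\ge g$, replace $M$ by the maximum of $M$ and the $g$-th largest value $v(1)$ in $S$.
\end{algorithmic}
\end{algorithm}

The list~\eqref{eq:curve} is strictly increasing, so the advance places of a block are sold in order. We use two classical properties of assignment markets. For a fixed set of places and reserve prices, they read as follows.

\begin{fact}[Shapley~\cite{Shapley}]\label{fact:sub}
If $S\subseteq S'$ and $i\notin S'$, then $W(S\cup\{i\})-W(S)\ge W(S'\cup\{i\})-W(S')$.
\end{fact}

\begin{fact}[Shapley and Shubik~\cite{SS}, Leonard~\cite{Leonard}]\label{fact:prices}
For every optimal matching there are prices on the places with the following properties. Each price is at least the reserve price, with equality for unsold places. Each matched report's VCG payment is the price of its place. The utility $W(S)-W(S\setminus\{i\})$ of each report $i$ is nonnegative, and is at least its value for any place minus the price of that place.
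\end{fact}

\subsection{Incentives}
We allow a wider class of deviations than truthfulness requires. A user may submit any finite number of reports from her arrival onwards. She pays for all of them and receives her value for the earliest execution.

\begin{theorem}\label{thm:truthful}
If $m<B$, then Forward Tiers is live and truthful, and no user gains by submitting several reports. This holds even if reports in later blocks react to her behavior.
\end{theorem}
\begin{proof}
There is always a spot place, and a report with a large enough $v(1)$ and $v(2)=0$ wins one. So the mechanism is live.

Let user $i$ arrive in block $t$, and write $w(s)$ for her value for block $s$. Let $S$ be the other reports in block $t$. Her truthful utility is $A=W(S\cup\{i\})-W(S)\ge0$, whatever happens later. Consider a deviation in which she submits a set $Z$ of reports in block $t$, possibly empty, and put $S'=S\cup Z$. Payments are nonnegative, so we may assume that her earliest execution is in a block $s<t+D$. Let it come from a report $z$ that pays $p$. It suffices to prove $A\ge w(s)-p$.

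Suppose first that $z\in Z$, and put $S''=S'\setminus\{z\}$. Giving the place of $z$ to $i$ and using the payment rule shows that $W(S''\cup\{i\})-W(S'')\ge w(s)-p$. Fact~\ref{fact:sub} gives the claim.

Suppose now that $z$ is submitted after block $t$. Let $n_s$ and $M$ denote the state just after block $t$ under the deviation. Neither decreases later, so $p\ge\min\{c_{n_s+1},M\}$. By Fact~\ref{fact:sub}, $A\ge W(S'\cup\{i\})-W(S')$. We bound this difference in two ways, starting from the matching chosen for $S'$.

If $n_s<m$, we can give $i$ the next advance place of block $s$. Hence $A\ge w(s)-c_{n_s+1}$, which also holds trivially if $n_s=m$.

We can instead give $i$ a spot place of block $t$. If one is unsold, its reserve price is at most $M$. Otherwise at least $g$ reports hold spot places, so one of them has value at most $M$, and $i$ can replace it. In both cases
\begin{equation}\label{eq:spot}
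W(S'\cup\{i\})-W(S')\ge w(t)-M\ge w(s)-M .
\end{equation}
Together, the two bounds give $A\ge w(s)-p$.
\end{proof}

By Theorem~\ref{thm:char}, Forward Tiers is therefore a tiered mechanism.

\section{Forward Tiers is Optimal}

We first bound the welfare of the mechanism and prove a matching lower bound. We then examine limbo and liveness, and finish with steady demand.

\subsection{Worst-case Welfare}

\begin{theorem}\label{thm:upper}
Let $R>R^*(H)$ and let $B$ be large enough that $m<B$. Then Forward Tiers is $R$-competitive on $[1,H]$ for every $D$.
\end{theorem}
\begin{proof}
Let $u_i$ be the utility of user $i$ and $w_i(s)$ her value for block $s$. Let $n_s$ be the final number of advance sales in block $s$. Since $c_m>H$, we have $n_s<m$. Let $p_s$ be the lowest price of a spot place of block $s$ in Fact~\ref{fact:prices}, and put $\beta_s=\max\{c_{n_s+1},p_s\}$.

A user who arrives in block $s$ has $u_i\ge w_i(s)-p_s$. A user who arrives in one of the $D-1$ preceding blocks takes part in an auction that leaves unsold a place of block $s$ with reserve price at most $c_{n_s+1}$. So $u_i\ge w_i(s)-\beta_s$ for every user who has arrived by block $s$. Summing over an optimal schedule gives
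\[
\OPT\le\sum_iu_i+B\sum_s\beta_s .
\]
Rejected users have $u_i=0$. It therefore suffices to show, for each block $s$, that
\begin{equation}\label{eq:block}
\sum_{i\text{ executed in }s}\bigl(R\,w_i(s)-u_i\bigr)\ge B\beta_s .
\end{equation}

An executed user who pays at least $p$ has $w_i(s)\ge\max\{1,p\}$ and $u_i\le w_i(s)-p$. Her term in~\eqref{eq:block} is thus at least $(R-1)w_i(s)+p\ge B\Delta(p)$. The holder of advance place $\ell$ pays at least $c_\ell$, so the advance sales contribute at least $B\sum_{\ell\le n_s}\Delta(c_\ell)=Bc_{n_s+1}$. This proves~\eqref{eq:block} if $p_s\le c_{n_s+1}$.

Otherwise $p_s$ exceeds the spot reserve price. Then all $B-n_s$ spot places are sold, each contributes at least $B\Delta(p_s)$, and $p_s\le H<c_m$. Let $j<m$ be the largest index with $c_j\le p_s$. Since $\Delta$ is increasing,
\[
p_s-c_{n_s+1}<c_{j+1}-c_{n_s+1}\le(j-n_s)\Delta(p_s)\le(B-n_s)\Delta(p_s).
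\]
So the spot sales supply the rest of~\eqref{eq:block}.
\end{proof}

\subsection{A Matching Lower Bound}
Fix a small $\eta>0$. An \emph{$(L,y)$-user} has a random valuation. Her values for the delays $1,\ldots,L$ are $L$ independent uniform draws from $[y,(1+\eta)y]$, sorted in decreasing order, and her later values are zero. Different users draw independently. By Corollary~\ref{cor:generic}, in a live, truthful mechanism her execution probabilities for these $L$ delays are almost surely a function of the reports up to her own block.

The hard instance repeatedly splits a time window into parts, one of which will see no further demand. The optimum puts the current users in that part. The mechanism has to book them before it knows which part this is.

\begin{theorem}\label{thm:lower}
Let $H>1$ and $R<R^*(H)$. For all sufficiently large $D$ and every $B$, no live, truthful mechanism without limbo, randomized or not, is $R$-competitive on $[1,H]$.
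\end{theorem}
\begin{proof}
Take $\eta$ small enough that $H'=H/(1+\eta)>1$. Put $R'=R^*(H')$, $\gamma=1-1/R'$, and
\[
y(\xi)=\min\bigl\{H',\max\{1,\gamma/\xi\}\bigr\}\qquad(0<\xi\le1).
\]
Let $b$ be a large integer, $K=b^2$, $\xi_k=(1-1/b)^k$ and $y_k=y(\xi_k)$.

\emph{The instance.} We use a $b$-ary tree of time intervals of depth $K$. A leaf consists of $L_K=b$ blocks. A node of depth $k<K$ consists of one \emph{opening block} followed by its $b$ children, so its length is $L_k=1+bL_{k+1}$. We assume $D\ge L_0$. There are $N=b^{K+1}$ blocks in leaves and at most $N/b$ opening blocks, and
\begin{equation}\label{eq:lengths}
N/b\le b^kL_{k+1}\le(1+1/b)\,N/b\qquad(0\le k<K).
\end{equation}
Each internal node independently marks a uniformly random child as \emph{spare}. The root is \emph{active}, and so are the children of active nodes that are not spare. A node of depth $k$ is active with probability $\xi_k$. In the opening block of each active node of depth $k<K$, there arrive $BL_{k+1}$ many $(L_k,y_k)$-users. All positive values lie in $[1,H]$.

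\emph{The optimum.} The users of each active node fit into its spare child, and these children are disjoint. By~\eqref{eq:lengths} and the identity $\xi_k/b=\xi_k-\xi_{k+1}$,
\begin{equation}\label{eq:opt}
\frac{\OPT}{BN}\ge\sum_{k<K}y(\xi_k)(\xi_k-\xi_{k+1})\ \longrightarrow\ \int_0^1y(\xi)\,d\xi=1+\gamma\ln H'
\end{equation}
as $b\to\infty$. Here we used that the mesh is at most $1/b$ and that $\xi_K\to0$.

\emph{The mechanism.} Let $s$ be a block in a leaf, and let $\nu$ be its ancestor of depth $k<K$. Define $a_k(s)$ so that $Ba_k(s)$ is the expected number of users of $\nu$ executed in $s$, given that $\nu$ is active. Their execution probabilities are almost surely determined by the reports up to the opening block of $\nu$. Given that $\nu$ is active, these reports are independent of the marks chosen by $\nu$ and its descendants. So the expectation is unchanged if we condition further on the leaf of $s$ being active. That event implies that all ancestors are active, and the capacity of block $s$ gives $\sum_ka_k(s)\le1$.

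Let $a_k$ be the average of $a_k(s)$ over the $N$ blocks in leaves. Then $\sum_ka_k\le1$. Each of the $b^k$ nodes of depth $k$ has $BL_{k+1}$ users when active, so~\eqref{eq:lengths} also gives $a_k\le(1+1/b)/b$. The expected welfare, divided by $BN$, is at most
\[
\frac Hb+(1+\eta)\sum_{k<K}\xi_ky_ka_k ,
\]
where the first term accounts for the opening blocks. Since $\xi_ky_k\le\gamma+(\xi_k-\gamma)^+$,
\[
\sum_{k<K}\xi_ky_ka_k\le\gamma+\Bigl(1+\frac1b\Bigr)\sum_{k<K}\Bigl(1-\frac\gamma{\xi_k}\Bigr)^+(\xi_k-\xi_{k+1})
\ \longrightarrow\ \gamma+\int_\gamma^1\Bigl(1-\frac\gamma\xi\Bigr)d\xi=1+\gamma\ln\gamma .
\]

By~\eqref{eq:Rstar}, $\ln H'=R'(1+\ln\gamma)$, and hence $1+\gamma\ln H'=R'(1+\gamma\ln\gamma)$. Comparing with~\eqref{eq:opt}, the competitive ratio is at least $R'/(1+\eta)-o(1)$ as $b\to\infty$. Since $R^*$ is continuous, this exceeds $R$ for small $\eta$ and large $b$. Neither choice depends on $B$.
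\end{proof}

\subsection{Limbo and Liveness}
The preceding proof charges a transaction to the block that executes it, which is not valid with limbo. A simpler instance, in which values rise from block to block, uses only the total capacity. Its arithmetic is contained in the next lemma, proved in the appendix.

\begin{lemma}\label{lem:stairs}
Let $Y>1$, let $L,\kappa$ be positive integers, and put $y_t=Y^{(t-1)/\kappa}$ for $1\le t\le\kappa+1$. Suppose that $q_1,\ldots,q_{\kappa+1}\ge0$ satisfy
\begin{equation}\label{eq:stairs}
\sum_tq_t\le B(L+\kappa)\qquad\text{and}\qquad(1+\eta)\sum_{\tau\le t}y_\tau q_\tau\ge\frac{BLy_t}{R}\quad\text{for all }t.
\end{equation}
Then
\[
(1+\eta)R\ge\frac{L}{L+\kappa}\Bigl(1+\ln Y-\frac{(\ln Y)^2}{2\kappa}\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:limbo}
Fix $H>1$. Every live, truthful mechanism, even a randomized one that uses limbo, has competitive ratio at least $1+\ln H-o(1)$ on $[1,H]$, where $o(1)\to0$ as $D\to\infty$, uniformly in $B$.
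\end{theorem}
\begin{proof}
Let $L=D$, $\kappa=\lceil\sqrt D\rceil$ and $Y=H/(1+\eta)>1$. In each block $t\le\kappa+1$, let $BL$ many $(L,y_t)$-users arrive, and let $q_t$ be the expected number of them that are executed. All of these must be included in the first $L+\kappa$ blocks, which gives the first condition in~\eqref{eq:stairs}. By Corollary~\ref{cor:generic}, $q_1,\ldots,q_t$ do not change if the arrivals stop after block $t$. In that instance $\OPT\ge BLy_t$, which gives the second condition. Apply Lemma~\ref{lem:stairs}, and let $D\to\infty$ and then $\eta\to0$.
\end{proof}

Without liveness, a mechanism might try to deny access to patient users, keeping them pending while it serves urgent ones. But a user's access cannot depend on her own report. For deterministic mechanisms we find an instance in which the attempt fails on both sides: no urgent user is served, and every patient user has access. The proof relies on reports having no names, so that a user can take over the role of a report behind her.

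\begin{theorem}\label{thm:det}
Let $\Lambda=1+\ln H$ and $D\ge\Lambda^3$. For every $B$, every deterministic truthful mechanism, live or not and with or without limbo, has competitive ratio at least $\ln H-4\ln\Lambda-O(1)$ on $[1,H]$.
\end{theorem}
\begin{proof}
Let the mechanism be $R$-competitive. We may assume that $R\le\Lambda$ and that $H$ is large. Put
\[
L=\lceil\Lambda^3\rceil,\qquad\kappa=\lceil\Lambda^2\rceil,\qquad\eta=\frac1\Lambda,\qquad Y=\frac{H}{4\Lambda(L+\kappa)}>1,\qquad N=(L+1)B,
\]
and define $y_t$ as in Lemma~\ref{lem:stairs}. An \emph{urgent} report has value $H$ at delay $1$ and zero afterwards. A \emph{patient} report of value $y$ has value $y$ up to delay $L$ and zero afterwards. A report is \emph{served} if it is executed at a positive value. We choose lists for blocks $t=1,\ldots,\kappa+1$ in turn, such that:
\begin{enumerate}
\item[(a)] list $t$ consists of at least $BL$ patient reports with values in $I_t=[y_t,(1+\eta)y_t]$, followed by zero or more urgent reports;
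\item[(b)] none of its urgent reports is served;
\item[(c)] the set of its patient reports that are served is the same under all continuations.
\end{enumerate}
If $q_t$ is the size of the set in (c), then~\eqref{eq:stairs} holds as in Theorem~\ref{thm:limbo}. We have $\eta R\le1$, $(\ln Y)^2\le\kappa$ and $\Lambda\kappa/L\le2$. So Lemma~\ref{lem:stairs} gives $R\ge\ln Y-O(1)$, as claimed.

Suppose that the lists before block $t$ have been chosen. For $1\le j\le B$ and a set $P\subset I_t$ of size $N-j$, consider the list with the patient reports $P$ in increasing order, followed by $j$ urgent reports. Call $P$ \emph{open} if some urgent report of this list is served, and \emph{closed} otherwise. By the infinite Ramsey theorem, applied $B$ times, there is an infinite set $J\subset I_t$ such that, for each $j$, the subsets of $J$ of size $N-j$ are all open or all closed.

For $j=B$ they are open. Otherwise, by (b) for the earlier blocks, only patient reports are served in the instance that ends with such a list. Its welfare is then at most $2YB(L+\kappa)=BH/(2\Lambda)$, while $\OPT\ge BH$. This contradicts $R\le\Lambda$.

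Let $j$ be the least index for which the subsets are open. List $t$ will consist of $N-j+1$ distinct values from $J$ in increasing order, followed by $j-1$ urgent reports. For every choice of these values, (a) holds, and (b) holds by the minimality of $j$.

Every patient user in such a list has access. If she moves behind the other patient users and reports the urgent valuation, the list becomes one with $N-j$ patient and $j$ urgent reports. One of these urgent reports is served, and she can choose its position.

Fix a patient user and the other reports in the list. Let $\pi$ be the infimum of the payments of reports in her position that are executed with delay at most $L$. Her utility at value $y$ is $(y-\pi)^+$. By Lemma~\ref{lem:commit}, $\pi$ does not depend on the continuation. She is therefore always served if $y>\pi$, and never served if $y<\pi$.

It remains to avoid $y=\pi$. Take $N-j+1$ disjoint groups of $N+1$ elements of $J$, each lying entirely below the next, and draw one value from each group uniformly and independently. A user's threshold $\pi$ depends only on the other values, so it equals her own value with probability at most $1/(N+1)$. By a union bound, some draw has no such tie. That draw satisfies (c).
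\end{proof}

Randomized mechanisms that are not live are outside the scope of all three lower bounds.

\subsection{Steady State of the Forward Tiers Mechanism}
The hard instances have rapidly rising demand. Under steady demand, most of each block can be sold on the spot, and little welfare is lost.

\begin{theorem}\label{thm:steady}
Let $0<\eps\le1/4$, $R=2(2+\ln H)/\eps$ and $B\ge(8+\ln H)/\eps$. Suppose that $n\ge B$ users arrive in each of $T\ge D/\eps$ consecutive blocks, with i.i.d.\ valuations for which $v(1)$ has no point masses. With probability at least $1-2Te^{-\eps^2B/16}$, Forward Tiers obtains welfare at least $(1-4\eps)\OPT$.
\end{theorem}
\begin{proof}
Since $\ln\frac R{R-1}\le2/R$, Lemma~\ref{lem:size} gives $m\le\eps B$, and so $g\ge(1-\eps)B$. Choose $\theta$ with $n\Pr[v(1)>\theta]=(1-\eps/2)g$, and call a user \emph{high} if $v(1)>\theta$. By the Chernoff bound, the number of high users lies strictly between $(1-\eps)g$ and $g$ in each of the $T$ blocks, except with probability $2Te^{-\eps^2g/12}\le2Te^{-\eps^2B/16}$. Assume that this event occurs.

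Then $M\le\theta$ throughout. By the argument for~\eqref{eq:spot}, every user has utility at least $v(1)-\theta$. So every high user is executed. She obtains value $v(1)$ in a spot place, and at least $v(1)-\theta$ in an advance place. At most $m(T+D)$ advance places are sold. With $\Sigma=\sum_i(v_i(1)-\theta)^+$, the welfare is therefore at least
\[
\Sigma+\theta\bigl((1-\eps)gT-m(T+D)\bigr),\qquad\text{while}\qquad\OPT\le\Sigma+\theta B(T+D).
\]
The ratio of the two coefficients of $\theta$ is at least $(1-\eps)^2/(1+\eps)-\eps\ge1-4\eps$.
\end{proof}

The theorem starts from the initial state and does not describe recovery after a surge. For arbitrary demand with values in the stated range, the same parameters give the guarantee of Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}
\small
\bibitem{AAM} B.~Awerbuch, Y.~Azar and A.~Meyerson. Reducing truth-telling online mechanisms to online optimization. In \emph{STOC}, 2003.
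\bibitem{BN} M.~Babaioff and N.~Nisan. On the welfare of EIP-1559 with patient bidders. arXiv:2502.20031.
\bibitem{BQ} M.~Ball and M.~Queyranne. Toward robust revenue management: Competitive analysis of online booking. \emph{Operations Research}, 57(4), 2009.
\bibitem{eip1559} V.~Buterin et al. EIP-1559: Fee market change for ETH 1.0 chain, 2019.
\bibitem{ChungShi} H.~Chung and E.~Shi. Foundations of transaction fee mechanism design. In \emph{SODA}, 2023.
\bibitem{CDF} R.~Cole, S.~Dobzinski and L.~Fleischer. Prompt mechanisms for online auctions. In \emph{SAGT}, 2008.
\bibitem{DSS} N.~Devanur, B.~Sivan and V.~Syrgkanis. Truthful multi-parameter auctions with online supply: An impossible combination. In \emph{SODA}, 2018.
\bibitem{ES} T.~Ebenlendr and J.~Sgall. A lower bound for scheduling of unit jobs with immediate decision on parallel machines. In \emph{WAOA}, 2008.
\bibitem{FFLMR} M.~Feldman, F.~Fusco, S.~Leonardi, S.~Mauras and R.~Reiffenh\"auser. Truthful matching with online items and offline agents. arXiv:2211.02004.
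\bibitem{GY} Y.~Gafni and A.~Yaish. Scheduling with time discounts. arXiv:2402.08549.
\bibitem{GHKSW} A.~Goldberg, J.~Hartline, A.~Karlin, M.~Saks and A.~Wright. Competitive auctions. \emph{Games and Economic Behavior}, 55(2), 2006.
\bibitem{Guo} D.~D.~Guo. Temporal liquidity crossing for blockchains: An EIP-1559 extension for admission below the base fee. arXiv:2610.30595.
\bibitem{HKMP} M.~Hajiaghayi, R.~Kleinberg, M.~Mahdian and D.~Parkes. Online auctions with re-usable goods. In \emph{EC}, 2005.
\bibitem{HLM} G.~Huberman, J.~Leshno and C.~Moallemi. Monopoly without a monopolist: An economic analysis of the Bitcoin payment system. \emph{Review of Economic Studies}, 88(6), 2021.
\bibitem{KKLP} A.~Kiayias, E.~Koutsoupias, P.~Lazos and G.~Panagiotakos. Tiered mechanisms for blockchain transaction fees. In \emph{MARBLE}, 2024. arXiv:2304.06014.
\bibitem{LN04} R.~Lavi and N.~Nisan. Competitive analysis of incentive compatible on-line auctions. \emph{Theoretical Computer Science}, 310, 2004.
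\bibitem{LN15} R.~Lavi and N.~Nisan. Online ascending auctions for gradually expiring items. \emph{Journal of Economic Theory}, 156:45--76, 2015.
\bibitem{Leonard} H.~Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91(3), 1983.
\bibitem{MSL} W.~Ma and D.~Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. \emph{Operations Research}, 68(6), 2020.
\bibitem{Nisan} N.~Nisan. Serial monopoly on blockchains. arXiv:2311.12731.
\bibitem{Roughgarden} T.~Roughgarden. Transaction fee mechanism design. In \emph{EC}, 2021.
\bibitem{Shapley} L.~Shapley. Complements and substitutes in the optimal assignment problem. \emph{Naval Research Logistics Quarterly}, 9(1), 1962.
\bibitem{SS} L.~Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 1971.
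\bibitem{Standby} Stand-by transactions: A counter-side to priority gas auctions on Arbitrum One. arXiv:2612.08631.
\bibitem{YSM} M.~Yokoo, Y.~Sakurai and S.~Matsubara. The effect of false-name bids in combinatorial auctions: New fraud in Internet auctions. \emph{Games and Economic Behavior}, 46(1), 2004.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:size}}]
The quantity $\sigma$ is strictly decreasing in $R$, and equals $1$ at $R^*(H)$ by~\eqref{eq:Rstar}. So $\sigma<1$, and in particular $\alpha=\ln\frac R{R-1}<1$. We use the inequality $1/\ln(1+z)\le1/z+1/2$ for $z>0$.

While $c_\ell<1$, each step multiplies $c_\ell+R-1$ by $1+1/B$. Hence the list reaches $1$ within $\alpha(B+\frac12)+1$ steps. From then on, each step multiplies $c_\ell$ by $1+R/B$, so the list exceeds $H$ within $(B/R+\frac12)\ln H+1$ further steps. Counting the first entry as well,
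\[
m\le3+\alpha\Bigl(B+\frac12\Bigr)+\Bigl(\frac BR+\frac12\Bigr)\ln H\le\sigma B+\frac12\ln H+4.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:stairs}}]
Put $Q_t=\sum_{\tau\le t}y_\tau q_\tau$ and $A=BL/((1+\eta)R)$, so that $Q_t\ge Ay_t$. Summation by parts gives
\[
B(L+\kappa)\ge\sum_tq_t=\frac{Q_{\kappa+1}}{y_{\kappa+1}}+\sum_{t\le\kappa}Q_t\Bigl(\frac1{y_t}-\frac1{y_{t+1}}\Bigr)\ge A\Bigl(1+\kappa\bigl(1-Y^{-1/\kappa}\bigr)\Bigr).
\]
The claim follows from $1-e^{-z}\ge z-z^2/2$ with $z=(\ln Y)/\kappa$.
\end{proof}

\end{document}
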